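\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{times}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\VV}{\boldsymbol{V}}
\newcommand{\betaa}{\boldsymbol{\beta}}
\newcommand{\epss}{\boldsymbol{\varepsilon}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\BC}{Barber and Cand\`es}

\begin{document}
\title{Proving the exchangeability of multiple knockoffs\\ via a single reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
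Emery and Keich extended the knockoff+ procedure of \BC\ to several knockoffs per
feature. Their main theorem states that the Lasso scores of a null feature and of its
knockoffs can be permuted without changing the joint distribution of all the scores.

We prove this theorem in one paragraph, with no auxiliary lemmas. The reflection that
exchanges two copies of a null feature fixes every other column of the augmented design.
Applied to the response, it preserves the distribution and swaps the two scores.
The argument needs neither the sufficiency property of the Lasso nor the calculation
of a mean or a covariance, and it applies to any spherically symmetric noise.
\end{abstract}

\section{Introduction}

Consider a response $\yy\in\R^{n}$ that follows the linear model
\begin{equation}
\yy=X\betaa+\epss,\qquad\epss\sim N(\boldsymbol{0},\sigma^{2}I),\label{eq:model}
\end{equation}
with a fixed $n\times p$ design $X$ and an unknown $\betaa\in\R^{p}$. Feature $i$ is
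\emph{null} if $\beta_{i}=0$. We wish to select features while bounding the false
discovery rate (FDR), the expected fraction of nulls among those
selected~\cite{bh}.

\BC\ achieved this by making each feature compete against an artificial copy, its
knockoff~\cite{bc15}. Emery et al.\ then showed how to run a competition against $d$
copies, provided that the scores have a symmetry they called conditional null
exchangeability~\cite{ehnk}. Emery and Keich constructed $d$ knockoffs per feature for
the model~\eqref{eq:model} and proved that their Lasso scores have this
symmetry~\cite[Theorem~1]{ek}. That theorem is our subject.

Its original proof consists of three claims, modeled on Lemmas 1--3 of~\cite{bc15}.
With $\hat{X}$ denoting the design augmented by the knockoffs, the first claim checks
entry by entry that permuting the copies preserves $\hat{X}^{T}\hat{X}$. The second
compares means and covariances to show that permuting the null copies preserves the
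distribution of $\hat{X}^{T}\yy$. The third passes to the scores by sufficiency, that is,
because the Lasso depends on the data only through these two quantities. For $d=1$ there
is another route, which computes the joint Gaussian distribution of the sums and
differences $(X\pm\tilde{X})^{T}\yy$, where $\tilde{X}$ is the knockoff matrix, and again
appeals to sufficiency (see the supplement of~\cite{bc19}, and~\cite[Section~2.1]{lif}).
Gimenez and Zou treat general $d$ in the model-X setting~\cite{gz}, but there the
symmetry comes from the randomness of the design, which is not available here.

Here we bypass $\hat{X}^{T}\yy$ altogether and act on the response itself, with one
reflection. The ingredients have precedents. Lei and Bickel remark that the validity of
knockoffs rests on the rotational invariance of the noise~\cite[Section~4.2]{lb}, and our
proof can be read as making that remark explicit. The difference between a feature and
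its knockoff is central to~\cite{bc19}, the reduction to one transposition is also used
in~\cite{gz}, and exchanging two vectors of equal length by a reflection is the familiar
device of Householder~\cite{hh}. Our contribution is the observation that together they
give the whole theorem.

The complete proof is in Section~\ref{sec:proof}, and it uses only the two definitions
\eqref{eq:gram} and~\eqref{eq:lasso}. The later sections are not needed for it.

\section{Exchanging multiple knockoffs}

\subsection{Specifying the knockoff variables}

Let $\Sigma=X^{T}X$ and $d\ge1$. Write $\xx_{i}^{0}$ for the $i$th column of $X$ and
$\xx_{i}^{1},\dots,\xx_{i}^{d}$ for its knockoffs. We call all $d+1$ of these vectors the
\emph{copies} of feature $i$. The copies of all the features form the columns of the
fixed $n\times(d+1)p$ matrix $\hat{X}$. The defining property of the knockoffs is that,
for some $s_{1},\dots,s_{p}\ge0$,
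\begin{equation}
\langle\xx_{i}^{j},\xx_{k}^{l}\rangle=
\begin{cases}
\Sigma_{ii}-s_{i} & \text{if }i=k\text{ and }j\ne l,\\
\Sigma_{ik} & \text{otherwise.}
\end{cases}\label{eq:gram}
\end{equation}
Assuming $n\ge(d+1)p$ and columns of unit length, Emery and Keich use a particular
solution with $s_{i}\equiv\min\{1,\frac{d+1}{d}\lambda_{\min}(\Sigma)\}$. We allow any
solution of~\eqref{eq:gram}. For completeness, Supplementary Section~\ref{sec:exist}
verifies that one exists in their setting.

\subsection{Scoring the variables}

For a penalty $t>0$, the Lasso~\cite{tib} minimizes
\begin{equation}
\tfrac{1}{2}\|\yy-\hat{X}\bb\|^{2}+t\|\bb\|_{1}\label{eq:lasso}
\end{equation}
over $\bb\in\R^{(d+1)p}$. The score $Z_{i}^{j}$ is the penalty at which $\xx_{i}^{j}$
enters the model: the supremum of those $t$ for which a minimizer has a nonzero
coefficient on that column, or $0$ if there is no such $t$.\footnote{If there are several
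minimizers, any of them counts; Section~\ref{sec:relax} covers other conventions. The
scores are measurable. Indeed, for $a\ge0$ the set $\{\yy:Z_{i}^{j}>a\}$ is the
projection of a set of triples $(\yy,t,\bb)$ that is the intersection of a closed set and
an open set, so it is $\sigma$-compact.} We collect the scores of feature $i$ in
$\VV_{i}\coloneqq(Z_{i}^{0},\dots,Z_{i}^{d})$, and for a permutation $\pi$ of
$\{0,\dots,d\}$ we set $\VV_{i}\circ\pi\coloneqq(Z_{i}^{\pi(0)},\dots,Z_{i}^{\pi(d)})$.

\subsection{Proving conditional null exchangeability\label{sec:proof}}

\begin{defn}
A sequence $(\pi_{1},\dots,\pi_{p})$ of permutations of $\{0,\dots,d\}$ is
\emph{null-only} if $\pi_{i}$ is the identity whenever $\beta_{i}\ne0$.
\end{defn}

\begin{thm}[Emery and Keich]\label{thm:main}
Let $\yy$ follow~\eqref{eq:model} and let $\hat{X}$ satisfy~\eqref{eq:gram}. Then, for
every null-only sequence $(\pi_{1},\dots,\pi_{p})$,
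\[
(\VV_{1}\circ\pi_{1},\dots,\VV_{p}\circ\pi_{p})\eqd(\VV_{1},\dots,\VV_{p}).
\]
\end{thm}

The equality concerns all the scores jointly, including those of the non-null features,
and the only source of randomness is $\epss$.

\begin{proof}
Permutations are products of transpositions, so it suffices to swap the scores of two
copies $\uu,\vv$ of one null feature. By~\eqref{eq:gram}, $\uu$ and $\vv$ have the same
length and the same inner product with each remaining column of $\hat{X}$. Thus $\uu-\vv$
is orthogonal to $\uu+\vv$ and to the remaining columns. The reflection $H$ in the
hyperplane $(\uu-\vv)^{\perp}$ therefore exchanges $\uu$ with $\vv$ and fixes the
remaining columns (take $H=I$ if $\uu=\vv$). Since the feature is null, $X\betaa$ is a
combination of those columns, and since $H$ is orthogonal, $H\epss\eqd\epss$. Hence
\[
H\yy=X\betaa+H\epss\eqd\yy.
\]
Moreover, $\|H\yy-\hat{X}\bb\|=\|\yy-H\hat{X}\bb\|$ for every $\bb$, so replacing $\yy$
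by $H\yy$ in~\eqref{eq:lasso} is the same as exchanging the columns $\uu$ and $\vv$. This
swaps their two scores and leaves all the others unchanged.
\end{proof}

\section{Relaxing the assumptions\label{sec:relax}}

The same proof applies in greater generality. First, it uses the noise only through
$H\epss\eqd\epss$. Any spherically symmetric noise will therefore do, even one without a
finite mean.

Second, let $z(M,\yy)$ denote the vector of scores computed from a design $M$ and a
response $\yy$. The proof uses only two properties of the measurable map $z$:
\begin{enumerate}
\item[(a)] $z(QM,Q\yy)=z(M,\yy)$ for every orthogonal $Q$;
\item[(b)] permuting the columns of $M$ permutes the entries of $z(M,\yy)$ in the same way.
\end{enumerate}
Indeed, (a) gives $z(\hat{X},H\yy)=z(H\hat{X},\yy)$, which by (b) is $z(\hat{X},\yy)$
with two entries swapped. The proof in~\cite{ek} uses (b) together with sufficiency, and
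sufficiency implies (a). So every score covered by that proof, under whichever convention
for non-unique Lasso solutions, is covered here. Property (a) also admits scores that
involve the residual sum of squares.

Finally, the other features need not have knockoffs at all. The batching heuristic
of~\cite{ek} scores each batch of features by augmenting $X$ with the knockoffs of that
batch alone, and these columns satisfy~\eqref{eq:gram}. Hence, under~\eqref{eq:model},
the theorem holds for the scores of each batch separately. The argument does not extend
across batches, because $\uu-\vv$ need not be orthogonal to the knockoffs of another
batch.

\section{From exchangeability to controlling the FDR\label{sec:fdr}}

Theorem~\ref{thm:main} is used in~\cite{ek} to justify the following procedure of Emery
et al.~\cite{ehnk}. Fix in advance $\alpha\in(0,1)$ and integers
$1\le i_{c}\le i_{\lambda}\le d$, and put $c=i_{c}/(d+1)$, $\lambda=i_{\lambda}/(d+1)$
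and $\kappa=c/(1-\lambda)$. Let $T$ consist of the $i_{c}$ largest elements of
$\{1,\dots,d+1\}$ and $B$ of the $d+1-i_{\lambda}$ smallest. Let $\varphi:B\to T$ be a
possibly randomized map that carries the uniform distribution on $B$ to the uniform
distribution on $T$. The mirandom map is built to have this
property~\cite[Section~3.5]{ehnk}.
\begin{enumerate}
\item Let $r_{i}$ be the rank of $Z_{i}^{0}$ in $\VV_{i}$, counting from the smallest.
Set $L_{i}=1$ if $r_{i}\in T$, $L_{i}=-1$ if $r_{i}\in B$, and $L_{i}=0$ otherwise.
\item In these three cases let $q_{i}$ be, respectively, $r_{i}$, $\varphi(r_{i})$, or a
uniform draw from $T$. Let $W_{i}$ be the $q_{i}$th smallest entry of $\VV_{i}$.
\item Sort the features by decreasing $W_{i}$. Let $R(k)$ and $A(k)$ count the labels $1$
and $-1$, respectively, in the first $k$ positions. With $\max\emptyset\coloneqq0$, put
\begin{equation}
K\coloneqq\max\left\{1\le k\le p\,:\,\kappa\,\frac{1+A(k)}{R(k)\vee1}\le\alpha\right\},
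\label{eq:K}
\end{equation}
and report the set $D$ of features with label $1$ in the first $K$ positions.
\end{enumerate}
Ties are broken uniformly at random, and each random choice uses fresh independent
randomness.

\begin{cor}[\cite{ek,ehnk}]\label{cor:fdr}
Let $N$ be the set of null features. In the setting of Theorem~\ref{thm:main},
$E\big[|D\cap N|/(|D|\vee1)\big]\le\alpha$.
\end{cor}

So that this guarantee too can be checked without consulting other papers, we prove it in
Supplementary Section~\ref{sec:loo}.

\section{Discussion}

The original proof follows an arbitrary sequence of permutations through three objects:
the Gram matrix, the Gaussian vector $\hat{X}^{T}\yy$, and the scores. In the present
proof the first step shrinks to an orthogonality relation that is read off the
definition~\eqref{eq:gram}. The second step, with its case analysis, and the appeal to
sufficiency in the third are both replaced by the fact that a reflection is an isometry.

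The proof also shows where the exchangeability comes from. For every value of the
response it exhibits an equally likely one, its mirror image, at which two copies of a
null feature trade scores. It gives no FDR guarantee for the heuristic variants
in~\cite{ek}, which pool several batches, extend the response using an estimate of
$\sigma$, or tune $c$, $\lambda$ and $d$ on the data. Those variants also lie outside the
original theorem.

\clearpage

\section{Supplementary Material}

Both facts below are known, and neither is used in the proof of Theorem~\ref{thm:main}.

\subsection{When do the knockoffs exist?\label{sec:exist}}

Let $S=\operatorname{diag}(s_{1},\dots,s_{p})$, and let $J$ be the $(d+1)\times(d+1)$
matrix with all entries equal to $1/(d+1)$. The Gram matrix prescribed
by~\eqref{eq:gram} is
\[
G=J\otimes\big((d+1)\Sigma-dS\big)+(I-J)\otimes S.
\]
Since $J$ and $I-J$ are complementary orthogonal projections and $S\succeq0$, we have
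$G\succeq0$ exactly when $dS\preceq(d+1)\Sigma$. This constraint appears in~\cite{gz} for
Gaussian model-X knockoffs. For $s_{i}\equiv s_{0}$ it reads
$s_{0}\le\frac{d+1}{d}\lambda_{\min}(\Sigma)$, which is the bound reported empirically
in~\cite{ek}.

Suppose that $G\succeq0$ and $n\ge(d+1)p$. As in~\cite{ek}, we rotate a square root of
$G$ into place. Pad $G^{1/2}$ with zero rows to obtain an $n\times(d+1)p$ matrix $M$ with
$M^{T}M=G$, and let $M_{0}$ consist of its first $p$ columns. As
$M_{0}^{T}M_{0}=X^{T}X$, the map $M_{0}\bb\mapsto X\bb$ is a well-defined isometry
between subspaces of $\R^{n}$, so it extends to an orthogonal map $Q$. Then
$\hat{X}\coloneqq QM$ has $X$ as its first $p$ columns and satisfies~\eqref{eq:gram}.

\subsection{Proof of Corollary \ref{cor:fdr}\label{sec:loo}}

Emery et al.\ establish the independence of the null labels and then invoke the
sequential testing theorems of~\cite{bc15,lf}. Our first claim follows their argument. In
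place of those theorems we adapt the leave-one-out argument of Barber, Cand\`es and
Samworth~\cite{bcs}. Let $\rho_{i}$ be the position of feature $i$ in the sorted list, and
let $\rho=(\rho_{1},\dots,\rho_{p})$.

\begin{claim}\label{cl:indep}
For $i\in N$, the label $L_{i}$ is independent of $\big(\rho,(L_{k})_{k\ne i}\big)$, with
$P(L_{i}=1)=c$ and $P(L_{i}=-1)=1-\lambda$.
\end{claim}

\begin{proof}
By Theorem~\ref{thm:main}, shuffling $\VV_{i}$ uniformly at random preserves the joint
distribution of the scores. Hence $r_{i}$ is uniform, which gives the two probabilities.
It also follows that $(L_{i},q_{i})$ is independent of the collection $\mathcal{C}$
consisting of the sorted entries of $\VV_{i}$, the scores and random choices of the other
features, and the randomness used to break ties in step~3. Given any value of $L_{i}$,
the rank $q_{i}$ is uniform on $T$. So $L_{i}$ is independent of $(q_{i},\mathcal{C})$,
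and this pair determines $\rho$ and the other labels.
\end{proof}

Let $A_{i}$ and $K_{i}$ be $A$ and $K$ recomputed after resetting $L_{i}$ to $1$, with
the order $\rho$ held fixed. Then
\[
e_{i}\coloneqq\frac{\one\{\rho_{i}\le K_{i}\}}{1+A_{i}(K_{i})}
\]
is a function of $\rho$ and $(L_{k})_{k\ne i}$ alone.

\begin{claim}\label{cl:sum}
$\sum_{i=1}^{p}\one\{L_{i}=-1\}\,e_{i}\le1$.
\end{claim}

\begin{proof}
Suppose that $L_{i}=-1$ and $e_{i}>0$, so that $\rho_{i}\le K_{i}$. For every
$k\ge\rho_{i}$, resetting $L_{i}$ turns the condition in~\eqref{eq:K} into
$\kappa A(k)/(R(k)+1)\le\alpha$. Hence $K_{i}$ equals the largest $k\le p$ satisfying this
last inequality, a number $K^{*}$ that does not depend on $i$. Thus $e_{i}=1/A(K^{*})$,
and since $\rho_{i}\le K^{*}$ there are at most $A(K^{*})$ such indices $i$.
\end{proof}

If $i\in D$ then $L_{i}$ is already $1$, so $e_{i}=1/(1+A(K))$, and~\eqref{eq:K} gives
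$1/|D|=1/R(K)\le\alpha e_{i}/\kappa$. Applying Claim~\ref{cl:indep} and then
Claim~\ref{cl:sum}, we obtain
\[
E\,\frac{|D\cap N|}{|D|\vee1}
\le\frac{\alpha}{\kappa}\sum_{i\in N}E\big[\one\{L_{i}=1\}\,e_{i}\big]
=\alpha\sum_{i\in N}E\big[\one\{L_{i}=-1\}\,e_{i}\big]\le\alpha,
\]
which proves the corollary.\qed

\end{document}
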